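# Sparse principal component analysis with an arbitrary eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a principal subspace in the spiked covariance model with weak-$\ell_r$ eigenvectors, without requiring the spikes to be comparable or well separated. The minimax rate has three terms. The familiar nonparametric term does not involve the eigengap, and the parametric term carries no logarithm. The third term is new. It comes from inner products between the undetectable parts of neighboring eigenvectors, and it can rule out consistency when the other two terms vanish. Under a sparsity condition of the usual kind, the rate is attained adaptively in polynomial time.

## 1. Introduction

Suppose that the rows of an $n\times p$ matrix $X$ are independent $N_p(0,\Sigma)$ vectors, where

$$\Sigma=I+\sum_{j=1}^{\bar m}\mu_jq_jq_j',\qquad \mu_1\ge\dots\ge\mu_{\bar m}\ge\mu_{\bar m+1}=0.\tag{1.1}$$

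The $q_j$ are orthonormal and $\bar m<p$ is fixed. For an $m$ with $\mu_m>\mu_{m+1}$, we wish to estimate $\mathcal P_m=\operatorname{span}\{q_1,\dots,q_m\}$. The loss $L$ is the squared spectral norm of the difference between projection matrices. For large $p$ one relies on sparsity of the $q_j$, following Johnstone and Lu [12].

Ma [15, Theorem 3.2] analyzed an iterative thresholding estimator when $q_j$ lies in a weak-$\ell_r$ ball of radius $s_j$, with $0<r<2$. Put $p_n=p\vee n$, $h(x)=x^2/(1+x)$, $\tau_{nj}^2=\log p_n/(nh(\mu_j))$ and $M_n=p\wedge\sum_js_j^r\tau_{nj}^{-r}$. With probability $1-O(p_n^{-2})$, that estimator satisfies

$$L\le C_1M_n\tau_{nm}^2+C_2\frac{(1+\mu_1)(1+\mu_{m+1})}{(\mu_m-\mu_{m+1})^2}\frac{\log p_n}{n}.\tag{1.2}$$

The theorem assumes a growth condition GR on the spikes, a sparsity condition SP on all $\bar m$ eigenvectors, and the separation condition AD: $\mu_m-\mu_{m+1}\asymp\mu_1$.

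Later optimality results for this model also use separation. Birnbaum et al. [3] treat individual eigenvectors with separated spikes. Cai, Ma and Wu [5, 6] obtain sharp rates when $m=\bar m$ and $\mu_1\asymp\mu_{\bar m}$. Vu and Lei [17] allow small gaps for $r\le1$, over a larger class of covariance matrices, where the gap inflates the entire nonparametric rate. Kumar et al. [13] give fast algorithms for general covariance matrices under exact sparsity. Small gaps without sparsity are studied in [14]. None of these results gives the rate in (1.1) when $\mu_{m+1}$ is close to $\mu_m$.

This paper makes three contributions.

1. We remove AD and the upper restrictions on $\mu_1$ and $\mu_1/\mu_{\bar m}$. Our basic estimator also needs no assumption on the eigenvectors of spikes much smaller than $\mu_m$. Its bound implies (1.2) under the hypotheses of [15], and can be smaller by a power of $n$.
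2. We prove a lower bound with a new term. In particular, no estimator satisfies (1.2) once AD is dropped.
3. We match this lower bound up to constants, for every $p$ and every gap, whenever the weakest component is estimable. With equal radii, this covers all settings allowed by GR and SP.

Section 2 describes the estimators and Section 3 states the results. Section 4 discusses computation, and Section 5 contains the proofs.

## 2. Methodology

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\ell_j(A)$ for the $j$th largest eigenvalue, and $A^\dagger$ for the pseudoinverse. The matrix $A_J$ is $A$ with its rows outside $J$ set to zero, while $A_{JH}$ is a submatrix. Distance between subspaces means $L^{1/2}$. Let $S=X'X/n$ and

$$\phi(k)=k\log(ep/k),\qquad \psi(k)=k\log(1+\sqrt p/k).$$

Both functions vanish at $0$ and are increasing and concave on $[0,p]$, and $\psi\le\phi$. For a set $J$, put $\phi(J)=\phi(|J|)$.

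### 2.2. Normalized iterative thresholding

Orthogonal iteration contracts slowly across a small gap. We therefore iterate in a dimension $d\ge m$ at which the spectrum drops, and extract $\mathcal P_m$ at the end. A normalization before thresholding removes the effect of unequal spikes.

The algorithm uses constants $\eta,\gamma,\zeta$ that depend only on $\bar m$. They are chosen in this order, with $\eta$ small, $\gamma$ large and $\zeta$ small. If any step is undefined, the output is arbitrary.

**Algorithm 1.** *Input:* $S$, $m$, $\bar m$, and a family $\mathcal H$ of coordinate sets, each of size at least $\bar m$.

1. Let $\hat\mu_j(H)=(\ell_j(S_{HH})-1)_+$. Call $H\in\mathcal H$ *admissible* if $\phi(H)\le\zeta nh(\hat\mu_m(H))$. For each $j\le\bar m$, choose an admissible set maximizing $\hat\mu_j(H)$, and let $H_0$ be the union of these sets. Put $\hat\mu_j=\hat\mu_j(H_0)$ and $\hat\sigma^2=1/(nh(\hat\mu_m))$.
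2. Let $d$ be the first $j\ge m$ for which $j=\bar m$ or $\hat\mu_{j+1}\le\eta\hat\mu_j$. Let $W_0$ contain the $d$ leading eigenvectors of $S_{H_0H_0}$, padded with zeros.
3. For $i=1,\dots,K$, where $K\ge\log(1/\hat\sigma^2)$, compute
$$T=(S-I)W_{i-1},\qquad Y=T(W_{i-1}'T)^{-1},$$
$$H_i\in\arg\min_J\{\|Y_{J^c}\|_F^2+\gamma\hat\sigma^2\phi(J)\},$$
and let $W_i$ be an orthonormal basis of $\operatorname{ran}(Y_{H_i})$.
4. Return $\widehat{\mathcal P}_m=\operatorname{ran}(W_K\hat V)$, where $\hat V$ contains the $m$ leading eigenvectors of $W_K'SW_K$.

**Initialization.** The *exhaustive family* consists of all sets of size at least $\bar m$. The next algorithm produces a much smaller family.

**Algorithm 2.** Put $\tilde S=S-(1-2\alpha)I$, where $\alpha=C\sqrt{\log p_n/n}$ for a large $C=C(\bar m)$.

1. Run $\bar m$ steps of Cholesky elimination on $\tilde S$, always pivoting on the largest remaining diagonal entry. Call the set of pivots a *layer*.
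2. Delete this layer and start again on the remaining principal submatrix of the original $\tilde S$. When at most $\bar m$ indices remain, they form the last layer.
3. Let $\mathcal H$ consist of the unions of the first $1,2,4,\dots$ layers, together with the full index set.

### 2.3. Correcting for discarded coordinates

When $p$ is moderate, the discarded coordinates jointly carry information that helps separate $q_m$ from $q_{m+1}$. To recover it, we estimate the squared norm of the mean of $y\sim N(a,\varsigma^2I_p)$ by

$$\mathsf E(y,\varsigma)=\varsigma^2\max_u\Big\{\sum_{\nu=1}^p\big[(y_\nu^2/\varsigma^2-u)_+-\mathbb E(z^2-u)_+\big]-\tau\sqrt p\,e^{-u/64}\Big\}.$$

Here $z\sim N(0,1)$, $\tau\ge1$ is a constant, and $u$ ranges over the integers in $[0,64\log(1+\sqrt p)]$. Set $\mathsf E(0,0)=0$.

**Algorithm 3.** Split the sample in half.

1. On the first half, run Algorithm 1 with target dimension $\bar m$, and let $W$ be an orthonormal basis of its output. Run it also with target $m$, and keep the last iterate $W_K$.
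2. Write $X$ and $n$ for the second half and its size. Form $X^\pm=(X\pm\tilde Z)/\sqrt2$ with an independent standard Gaussian matrix $\tilde Z$. Set
$$F=X^+W/\sqrt n,\qquad \hat M=F'F-I,\qquad P=(\hat M+\ell_m(\hat M)I)^{-1},$$
$$\omega=\hat MP,\qquad Y=(X^-)'FP/\sqrt n.$$
3. With $\hat e(v)=\mathsf E(Yv,\|FPv\|/\sqrt n)$, put $\tilde\Gamma_{ij}=[\hat e(e_i+e_j)-\hat e(e_i-e_j)]/4$. Let $\hat\Gamma$ minimize $\|\omega\Gamma\omega-\tilde\Gamma\|$ over $I\preceq\Gamma\preceq2I$.
4. Let $\hat{\mathcal C}$ be spanned by the $m$ leading right eigenvectors of $\hat M\hat\Gamma$. Return $\widetilde{\mathcal P}_m=W_K(W'W_K)^\dagger\hat{\mathcal C}$.

**Bibliographical note.** Thresholded and truncated iterations come from [15, 18, 19]. The penalty $\phi$ is of the type in [2]. Its use in sparse PCA, and the construction of $X^\pm$, are taken from [5]. Pivoted Cholesky elimination is classical. Thresholding squares to estimate a quadratic functional follows [4], and the rate for that functional under sparsity is due to [7].

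## 3. Statistical properties

A vector $u$ belongs to $w\ell_r(s)$ if its ordered magnitudes satisfy $|u|_{(\nu)}\le s\nu^{-1/r}$ for all $\nu$. Throughout, $0<r<2$ and $s\ge1$.

Rates are understood in probability. We call a quantity the minimax rate if every estimator has loss at least a constant multiple of it with worst-case probability at least $1/4$, while some estimator has loss at most a constant multiple of it with any prescribed probability below one.

### 3.1. A special case

**Theorem 3.1.** *Let the spikes stay in a fixed compact subset of $(0,\infty)$, and let every $q_j\in w\ell_r(s)$ with $s$ fixed. Suppose that $p\ge n^2$ and $\log p=o(n)$. The minimax rate for $\mathcal P_m$ is*

$$1\wedge\left\{\Big(\frac{\log p}{n}\Big)^{1-r/2}+\frac1{(\mu_m-\mu_{m+1})^2}\Big[\frac1n+\Big(\frac{\log p}{n}\Big)^{2-r}\Big]\right\},$$

*and Algorithms 1 and 2 attain it.*

This follows from Theorems 3.2 and 3.4 and from (3.3) below. For $r\ge1$, the last term dominates the parametric one.

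For example, take $r>1$, $p=n^2$, $m=1$, $\bar m=2$, $\mu_2=1$ and $\mu_1=1+(\log n/n)^{1-r/2}$. Conditions GR and SP hold, and the right side of (1.2) tends to zero. Yet no estimator is uniformly consistent.

A vanishing gap can also be harmless. For $r=1/2$, $p=n^2$ and a gap of $n^{-1/8}$, the rate is the same as for a constant gap. The rate for the larger class in [17] exceeds it by a factor of order $n^{3/16}$.

### 3.2. Assumptions

Fix the spikes. Let $\mathcal F$ be the class of matrices (1.1) with every $q_j\in w\ell_r(s)$. Put $\kappa=\eta^{\bar m}/16$. The larger class $\mathcal F^+$ requires $q_j\in w\ell_r(s)$ only when $\mu_j\ge\kappa\mu_m$.

The following condition is needed only for polynomial running time.

**Condition S$(j)$.** For a sufficiently small constant $c_0$,
$$\log p_n\le c_0n,\qquad s^r\big[\log p_n/(n\mu_j^2)\big]^{1/2-r/4}\le c_0.$$

### 3.3. Key quantities

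Let $\sigma_j^2=1/(nh(\mu_j))$, $\sigma=\sigma_m$ and $b(k)=s^2\sum_{k<\nu\le p}\nu^{-2/r}$. Define

$$\rho_j^2=\min_{1\le k\le p}\{b(k)+\sigma_j^2\phi(k)\},\qquad \rho=\rho_m,\qquad \xi=\min_{1\le k\le p}\{b(k)+\sigma^2\psi(k)\},\tag{3.1}$$

$$g=\frac{\mu_m}{\mu_m-\mu_{m+1}},\qquad \varepsilon^2=\frac{(1+\mu_m)(1+\mu_{m+1})}{n(\mu_m-\mu_{m+1})^2}=g^2\sigma^2(1+\mu_{m+1}).\tag{3.2}$$

The quantity $\rho^2$ is the error in estimating a sparse vector. The quantity $\xi\le\rho^2$ is the energy that such a vector can hide from detection.

Suppose that $\sigma^2\log p\le1$, and fix $a>0$. Balancing the terms in (3.1) gives

$$\begin{aligned}\xi\asymp\rho^2&\asymp s^r(\sigma^2\log p)^{1-r/2}&&\text{if }(s/\sigma)^r\le p^{1/2-a},\\ \xi&\asymp\sigma^2\sqrt p&&\text{if }(s/\sigma)^r\ge\sqrt p.\end{aligned}\tag{3.3}$$

### 3.4. Main results

Unless stated otherwise, constants depend only on $\bar m$ and $r$.

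**Theorem 3.2.** *Let $\Sigma\in\mathcal F^+$ and $1\le t\le c_0n$. With the exhaustive family, Algorithm 1 satisfies*

$$L(\mathcal P_m,\widehat{\mathcal P}_m)\le C(\rho^2+t\varepsilon^2+g^2\rho^4)\tag{3.4}$$

*with probability at least $1-Ce^{-t}$, simultaneously for all $K\ge\log(1/\hat\sigma^2)$. Under S$(m)$, the same holds for the family of Algorithm 2, with probability at least $1-Ce^{-t}-p_n^{-2}$.*

To recover (1.2), assume GR, SP and AD, and take $s=\max\{s_j:\mu_j\ge\kappa\mu_m\}$ and $t=2\log p_n$. Then S$(m)$ holds for large $n$, $g$ is bounded, and
$$\rho^2\le C(p\sigma^2\wedge s^r\tau_{nm}^{2-r})\le CM_n\tau_{nm}^2.$$

The gain can be polynomial even under those hypotheses. Take $m=1$, $\bar m=2$, $p=n^2$, $\mu_1=1$, $s_1=2$, $\mu_2=1/\log n$ and $s_2^r=n^a$, with $0<a<1/2-r/4$. Then (1.2) exceeds (3.4) by a factor of order $n^a/(\log n)^r$.

Algorithm 3 replaces $\rho^4$ by $\xi^2$. Put
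$$\mathcal R=\rho^2+\varepsilon^2+g^2\xi^2.$$

**Theorem 3.3.** *Fix $\delta\in(0,1)$, and let the constants, including a sufficiently large $\tau$, depend also on $\delta$. Suppose that $\Sigma\in\mathcal F$, $\mu_{\bar m}>0$, $\rho_{\bar m}\le c$ and $n\ge C$. With exhaustive families, Algorithm 3 satisfies*
$$\mathbb P\{L(\mathcal P_m,\widetilde{\mathcal P}_m)\le C\mathcal R\}\ge1-\delta.$$
*Condition S$(\bar m)$ implies $\rho_{\bar m}\le c$, and under it the families of Algorithm 2 may be used.*

**Theorem 3.4.** *For all $n\ge1$, $p>\bar m$, $s\ge1$ and all spikes with $\mu_m>\mu_{m+1}$,*
$$\inf_{\widehat{\mathcal P}}\sup_{\Sigma\in\mathcal F}\mathbb P\{L(\mathcal P_m,\widehat{\mathcal P})\ge c(1\wedge\mathcal R)\}\ge1/4.$$

**Corollary 3.1.** *For $n\ge C$, the minimax rate over $\mathcal F$ is $1\wedge\mathcal R$ in each of these cases:*

1. *$\rho_{\bar m}\le c$;*
2. *$\mu_{\bar m}\asymp\mu_m$;*
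3. *$\xi\asymp\rho^2$ or $g\rho=O(1)$;*
4. *$m\ge\bar m-1$.*

*Proof.* Since $L\le1$, we may assume that $\rho$ is small. Cases 1 and 3 follow from Theorems 3.2–3.4. In case 2, $\rho_{\bar m}\asymp\rho$, so case 1 applies. In case 4, either $g\le2$ or case 2 applies. ∎

The lower bound holds with known spikes, whereas the estimators use neither the spikes nor $(r,s)$. Unlike the method of [15], Algorithm 1 needs an upper bound $\bar m$ on the number of spikes, and Algorithm 3 needs the exact number. Outside the cases of Corollary 3.1, our bounds leave a gap between $g^2\xi^2$ and $g^2\rho^4$.

## 4. Computational complexity

Given $S$, Algorithm 2 takes $O(p^2)$ operations. The eigenvalue computations for its geometrically growing sets take $O(p^3)$. The minimizer $H_i$ is found by sorting row norms, so iteration $i$ costs $O(p|H_{i-1}|+p\log p)$. About $\log(nh(\mu_m))$ iterations suffice, whatever the gap. Algorithm 3 adds $O(np+p\log p)$ operations and a convex program of fixed dimension.

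## 5. Proof

### 5.1. Main ideas and outline of proof

We first condition on the latent factors, which costs $O(t\varepsilon^2)$. We then show that a combination of angle and support size contracts along the iterations. The resulting subspace has angular error of order $\rho$, and compressing $S$ to it perturbs the spikes in relative terms by only $O(\rho^2+\sigma)$. The gap amplifies only this last perturbation.

We use Weyl's inequalities and two other standard facts.

- The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie in $\sqrt a\pm(\sqrt b+\sqrt{2u})$ with probability at least $1-2e^{-u}$ [8].
- For $D\succeq0$ and square $A$, $\ell_j(ADA')$ lies between $s_{\min}(A)^2\ell_j(D)$ and $\|A\|^2\ell_j(D)$ (Ostrowski's theorem [11]).

The next lemma is a relative perturbation bound in the spirit of [9].

**Lemma 5.1.** *Let $D=\operatorname{diag}(a_1\ge\dots\ge a_d\ge0)$, with $m\le d\le\bar m$, $a_m>0$, $a_{d+1}=0$ and $a_{m+1}\le(1-1/(2g))a_m$. Let*
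$$\tilde D=(I+\Delta)D(I+\Delta)'+\Xi,$$
*where $\Xi$ is symmetric, $\|\Delta\|\le z$, $\|\Xi\|\le za_m$ and $gz\le1/50$. Then $|\ell_m(\tilde D)-a_m|\le4za_m$, and $|\ell_l(\tilde D)|\le a_{m+1}+4za_m$ for $l>m$. The leading $m$-dimensional eigenspace of $\tilde D$ is within $Cgz$ of $\operatorname{span}\{e_1,\dots,e_m\}$.*

*Proof.* The eigenvalue bounds follow from the theorems of Ostrowski and Weyl. Let $v$ be a unit eigenvector with eigenvalue $\lambda=\ell_l(\tilde D)$, $l>m$. Then
$$D(I+\Delta)'v=(I+\Delta)^{-1}(\lambda v-\Xi v).$$
For $j\le m$, the $j$th coordinate gives $(a_j-\lambda)|v_j|\le Cza_j$. Since $a_j-\lambda\ge a_j/(4g)$, we get $|v_j|\le Cgz$. ∎

### 5.2. Conditioning on the factors

Write $\mu=\mu_m$. In Sections 5.2–5.4 we assume $\Sigma\in\mathcal F^+$ and

$$\rho^2+t\varepsilon^2+t/n\le c_1,\tag{5.1}$$

where $c_1$ is small and chosen after $\eta,\gamma,\zeta$. Here $C$ depends only on $\bar m$, $C_\eta$ also on $\eta$, and $C_*$ also on $\eta$ and $\gamma$. We often use
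$$\sigma^2\ge1/(n\mu),\qquad \mu\sigma=\sqrt{(1+\mu)/n},\qquad h(u)\le u,\qquad h(2u)\le4h(u).$$

Let $d_0\ge m$ be the number of spikes that are at least $4\kappa\mu$. Put
$$\bar\rho^2=\rho^2+t\varepsilon^2/g^2\ge t\sigma^2,\qquad \operatorname{tail}(H)=\sum_{l:\mu_l\ge\kappa\mu}\|(q_l)_{H^c}\|^2.$$

Write $X=V\Lambda^{1/2}Q'+Z$, where $\Lambda=\operatorname{diag}(\mu_j)$, $Q=[q_1,\dots,q_{\bar m}]$, and $V,Z$ are independent standard Gaussian matrices. Take a singular value decomposition $V\Lambda^{1/2}=\sqrt n\,U\bar\Lambda^{1/2}O'$, with $\bar\Lambda=\operatorname{diag}(\bar\mu_j)$ decreasing. Set $\bar Q=QO$ and $B=\bar Q\bar\Lambda^{1/2}$, so that
$$X=\sqrt n\,UB'+Z.$$
Let $\bar q_j$ be the columns of $\bar Q$, and let the first $m$ of them span $\bar{\mathcal P}_m$.

**Lemma 5.2.** *With probability at least $1-2e^{-t}$:*

1. *$|\bar\mu_j-\mu_j|\le C\sqrt{t/n}\,\mu_j$ for all $j$, and $\bar\mu_{m+1}\le(1-1/(2g))\bar\mu_m$;*
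2. *$L(\mathcal P_m,\bar{\mathcal P}_m)\le Ct\varepsilon^2$;*
3. *$\|(\bar q_j)_{H^c}\|^2\le C\operatorname{tail}(H)+C_\eta t\varepsilon^2/g^2$ for all $H$ and $j\le d_0$.*

*Proof.* Let $\Phi=V'V/n$. With the stated probability, $z_0=\|\Phi-I\|\le C\sqrt{t/n}$. If $g>2$, then $\mu_{m+1}>\mu/2$ and $\varepsilon^2\ge g^2/(2n)$. Hence (5.1) gives $gz_0\le1/4$ for every $g$. Ostrowski's theorem gives $|\bar\mu_j-\mu_j|\le z_0\mu_j$, and claim 1 follows.

The $j$th column $o_j$ of $O$ satisfies
$$(\bar\mu_jI-\Lambda)o_j=\Lambda^{1/2}(\Phi-I)\Lambda^{1/2}o_j,\qquad \|\Lambda^{1/2}o_j\|^2\le\bar\mu_j/(1-z_0).$$
Therefore $|\bar\mu_j-\mu_l||O_{lj}|\le2z_0\sqrt{\mu_j\mu_l}$.

For $j\le m<l$ we have $\bar\mu_j-\mu_l\ge3\mu_j/(4g)$. Thus $O_{lj}^2\le Cg^2t\mu_{m+1}/(n\mu)\le Ct\varepsilon^2$, which proves claim 2.

If $j\le d_0$ and $\mu_l<\kappa\mu$, then $\bar\mu_j-\mu_l\ge\mu_j/2$. Thus $O_{lj}^2\le C_\eta t\mu_{m+1}/(n\mu)\le C_\eta t\varepsilon^2/g^2$, which proves claim 3. ∎

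Let $k$ attain the minimum defining $\rho$. Let $H_*$ collect the $k$ largest coordinates of each $q_l$ with $\mu_l\ge\kappa\mu$, enlarged if necessary to size $\bar m$. Then

$$\operatorname{tail}(H_*)+\sigma^2\phi(H_*)\le\bar m\rho^2.\tag{5.2}$$

Put $G=Z'U$, $R_0=Z'Z/n-I$ and $x_J=\phi(J)+t$. Given $V$, the following hold for all sets $J,H$ with probability at least $1-Ce^{-t}$:

$$\|G_J\|\le C\sqrt{x_J},\qquad \|(R_0)_{JH}\|\le C\sqrt{\frac{x_J+x_H}{n}}\Big(1+\sqrt{\frac{x_H}{n}}\Big),\tag{5.3}$$

$$\|\bar Q_{H_*}'G\|\le C\sqrt t,\qquad \|\bar Q_{H_*}'R_0\bar Q_{H_*}\|\le C\sqrt{t/n}.\tag{5.4}$$

These follow from the Gaussian singular value bound and a union bound, because $\phi(J)\ge|J|$ and $\sum_Je^{-2\phi(J)}\le2$. For the second inequality in (5.3), treat the blocks $(H,H)$ and $(J\setminus H,H)$ separately. Given the columns $Z_{\cdot H}$, the norm of the latter block is at most $\|Z_{\cdot H}\|/n$ times that of a standard Gaussian matrix of size at most $|J|\times|H|$.

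Until the end of Section 5.4, we work on these events and the event of Lemma 5.2.

### 5.3. The initial point

Call $H$ *good* if $\operatorname{tail}(H)+\sigma^2\phi(H)\le\bar mc_1$. By (5.2), the exhaustive family contains a good set.

**Lemma 5.3.** *Under S$(m)$, the family of Algorithm 2 contains a good set with probability at least $1-p_n^{-2}$. Also, $\rho^2\le Cc_0$.*

*Proof.* In this lemma, constants may depend on $r$ and $\eta$. Whiten each principal submatrix of order $\bar m+1$ and apply a union bound. With the stated probability, $|u'(S-\Sigma)u|\le\alpha u'\Sigma u$ for all $(\bar m+1)$-sparse $u$. Since $\alpha\le1/2$, these vectors satisfy

$$\tfrac12u'(\Sigma-I)u+\alpha\|u\|^2\le u'\tilde Su\le2u'(\Sigma-I)u+3\alpha\|u\|^2.\tag{5.5}$$

Consider a layer $\mathcal I$ and an index $\nu$ that remains after it. Order $J=\mathcal I\cup\{\nu\}$ by pivot order, with $\nu$ last. By (5.5), $\tilde S_{JJ}$ is positive definite. Write $\tilde S_{JJ}=TD_0T'$, with $T$ unit lower triangular and $D_0$ diagonal. The pivot rule makes the diagonal of $D_0$ nonincreasing and all entries of $T$ at most one in magnitude. In particular, $\|T^{-1}\|\le C$.

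Since $(\Sigma-I)_{JJ}$ is singular, the smallest eigenvalue of $\tilde S_{JJ}$ is at most $3\alpha$. The last entry of $D_0$ is therefore at most $C\alpha$. The vector $u=(T')^{-1}e_{\bar m+1}$, viewed as supported on $J$, satisfies
$$u_\nu=1,\qquad \|u\|\le C,\qquad u'\tilde Su\le C\alpha.$$
By (5.5), $\mu_j(q_j'u)^2\le C\alpha$. Hence
$$|q_{\nu j}|\le C\max_{i\in\mathcal I}|q_{ij}|+C\sqrt{\alpha/\mu_j}.$$

Put $a=\sqrt{\alpha/\mu}$. Condition S$(m)$ gives $s^ra^{2-r}\le Cc_0$, so $a\le1$. Choose a power of two $N_0\in[(s/a)^r,2(s/a)^r]$. Let $H$ be the union of the first $N_0$ layers, or of all layers if there are fewer.

Suppose that $\nu\notin H$ and $\mu_j\ge\kappa\mu$. The layers are disjoint, so one of the first $N_0$ has $\max_{i\in\mathcal I}|q_{ij}|\le sN_0^{-1/r}\le a$. Thus $|q_{\nu j}|\le Ca$, and
$$\operatorname{tail}(H)\le C\sum_\nu(a^2\wedge s^2\nu^{-2/r})\le Cs^ra^{2-r}.$$
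Moreover, $\sigma^2\log(ep)\le C(a^4+\alpha a^2)\le Ca^2$, so $\sigma^2\phi(H)\le Cs^ra^{2-r}$. Hence $H$ is good for small $c_0$. Taking $k=N_0\wedge p$ in (3.1) proves the last claim. ∎

Let $Q_1$ contain the first $d$ columns of $\bar Q$, and let $D=\operatorname{diag}(\bar\mu_1,\dots,\bar\mu_d)$. Split $B=[B_1,B_2]$ and $G=[G_1,G_2]$ after column $d$. Then

$$S-I=\tilde QD\tilde Q'+\Theta+R,\tag{5.6}$$

where
$$\tilde Q=Q_1+N,\qquad N=G_1D^{-1/2}/\sqrt n,\qquad \Theta=B_2B_2',$$
$$R=R_0-G_1G_1'/n+(B_2G_2'+G_2B_2')/\sqrt n.$$
Note that $\Theta Q_1=0$. Define
$$\theta_i=\|(I-W_iW_i')Q_1\|,\qquad \Psi_i=\theta_i^2+\gamma\sigma^2\phi(H_i).$$

**Lemma 5.4.** *Suppose that $\mathcal H$ contains a good set. Then $d\le d_0$, $\hat\sigma^2/\sigma^2\in[1/4,4]$ and $\Psi_0\le0.01$. For all $J$, and all $H$ with $\sigma^2x_H\le1$,*

$$\|\Theta\|\le C\eta\bar\mu_d,\qquad \|N_J\|\le C_\eta\sigma\sqrt{x_J},\qquad \|R_{JH}\|\le C\mu\sigma\sqrt{x_J+x_H}.\tag{5.7}$$

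*Proof.* Let $a_j(H)=\ell_j(B_HB_H')\le\bar\mu_j$. We have
$$S-I=(B+G/\sqrt n)(B+G/\sqrt n)'+R_0-GG'/n.$$
Weyl's inequalities and (5.3) give

$$|\hat\mu_j(H)-a_j(H)|\le C\big(\sqrt{(1+\mu_j)x_H/n}+x_H/n\big)\le C\sqrt z\,u,\tag{5.8}$$

where the last step holds whenever $u\ge\mu_j$, $z\le1$ and $x_H\le znh(u)$.

*Size of admissible sets.* For admissible $H$, apply (5.8) with $j=m$, $u=\mu\vee\hat\mu_m(H)$ and $z=2\zeta$. This yields $u\le2\mu$, and so $\sigma^2x_H\le8\zeta$. Consequently $\sigma^2x_{H_0}\le8\bar m\zeta$.

For $H_0$ and for any good set, the error in (5.8) is therefore at most $C\sqrt\zeta(\mu_j\vee\mu)$. For $j\le d_0$, this is at most $\eta\mu_j$.

*Eigenvalue estimates.* For a good $H$, Lemma 5.2 gives $a_j(H)\ge(1-\eta)\mu_j$ for $j\le d_0$. Thus $\hat\mu_j(H)\ge(1-2\eta)\mu_j$, and $H$ is admissible once $4\bar mc_1\le\zeta$. By interlacing and the preceding error bound,
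$$(1-2\eta)\mu_j\le\hat\mu_j\le2\mu_j\quad(j\le d_0),\qquad \hat\mu_j\le5\kappa\mu\quad(j>d_0).$$
This proves the claim about $\hat\sigma$.

*The dimension $d$.* By construction, $\hat\mu_d\ge\eta^{\bar m-1}\mu/2=8\kappa\mu/\eta$. Hence $d\le d_0$ and $\mu_d\ge4\kappa\mu/\eta$. If $d<d_0$, the stopping rule gives $\mu_{d+1}\le4\eta\mu_d$. If $d=d_0$, then $\mu_{d+1}<4\kappa\mu\le\eta\mu_d$. This bounds $\Theta$. The other bounds in (5.7) follow from (5.3), since $\sigma^2x_H\le1$ implies $x_H/n\le\mu$.

*The initial angle.* Put $A=(Q_1)_{H_0}$. For $j\le d$,
$$\ell_j(ADA')\ge a_j(H_0)-\|\Theta\|\ge(1-C\eta)\bar\mu_j.$$
Multiplying these inequalities gives $\det(A'A)\ge1-C\eta$. Since $A'A\preceq I$, it follows that $\|(Q_1)_{H_0^c}\|^2\le C\eta$. Hence $\|\tilde Q_{H_0}-Q_1\|^2\le C\eta+C_\eta\zeta$.

By (5.6), (5.7) and its eigenvector equation, each column of $W_0$ is within $C\eta+C_\eta\sqrt\zeta$ of $\operatorname{ran}(\tilde Q_{H_0})$. Therefore
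$$\Psi_0\le C\eta+(C_\eta+8\bar m\gamma)\zeta\le0.01.\qquad∎$$

### 5.4. Evolution of the iterates

**Proposition 5.1.** *If $\mathcal H$ contains a good set, all iterates are defined and have $d$ columns, and*
$$\Psi_i\le\Psi_{i-1}/3+C_*\bar\rho^2.$$
*In particular, $\Psi_K\le C_*\bar\rho^2$ for every $K\ge\log(1/\hat\sigma^2)$.*

*Proof.* Assume inductively that $\Psi_{i-1}\le0.01$. Write $W,H,\theta$ for the quantities at step $i-1$. Then $\sigma^2x_H\le1/\gamma+c_1$, so the singular values of $\tilde Q'W$ lie in $[1/2,2]$. By (5.6),
$$T=(Q_1+E)D\tilde Q'W,\qquad E=N+(\Theta+R)W(\tilde Q'W)^{-1}D^{-1}.$$
Since $\|\Theta W\|\le\|\Theta\|\theta$, (5.7) gives, for every $J$,

$$\|E_J\|_F^2\le C\eta^2\theta^2+C_\eta\sigma^2(x_J+x_H).\tag{5.9}$$

Taking $J=H$ shows that $\Omega=W'(Q_1+E)$ also has singular values in $[1/2,2]$. The normalization cancels $D$ and leaves $Y=(Q_1+E)\Omega^{-1}$.

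Comparing $H_i$ with $H_*$ in the selection criterion gives
$$\|Y_{H_*\setminus H_i}\|_F^2+\gamma\hat\sigma^2\phi(H_i)\le\|Y_{H_i\setminus H_*}\|_F^2+\gamma\hat\sigma^2\phi(H_*).$$
By (5.2) and Lemma 5.2(3), it follows that
$$\|(Q_1)_{H_i^c}\|_F^2+\gamma\sigma^2\phi(H_i)\le C\|E_{H_i\cup H_*}\|_F^2+C_*\bar\rho^2.$$
Also, $\theta_i\le\|(Q_1)_{H_i^c}\|+\|E_{H_i}\|$. Using (5.9), with $\eta$ small and $\gamma$ large, we obtain
$$\Psi_i\le C\eta^2\theta^2+C_\eta\sigma^2[\phi(H)+\phi(H_i)]+C_*\bar\rho^2\le\tfrac14(\Psi_{i-1}+\Psi_i)+C_*\bar\rho^2.$$

This proves the recursion. By (5.1), $\Psi_i\le0.01$, and $\theta_i<1$ forces $W_i$ to have $d$ columns. The last claim follows from $3^{-K}\le\hat\sigma^2\le4\bar\rho^2$. ∎

**Proof of Theorem 3.2.** From now on, the tuning constants are absorbed into $C$. Since $L\le1$, we may assume (5.1) and that $g\rho^2$ is small. By (5.2) or Lemma 5.3, Proposition 5.1 applies.

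The output does not depend on the basis of $\operatorname{ran}(W_K)$. Choose an orthonormal basis $W$ for which $W'Q_1$ is symmetric and positive semidefinite. Then
$$\|W-Q_1\|\le\sqrt2\,\theta_K,\qquad \|W'Q_1-I\|\le\theta_K^2.$$
The matrix $W-(Q_1)_{H_*}$ has norm at most $C\bar\rho$. It is supported on $J=H_K\cup H_*$, and $\sigma^2x_J\le C\bar\rho^2$. Expanding around $(Q_1)_{H_*}$ and using (5.4) and (5.7) gives
$$\|W'N\|+\mu^{-1}\|W'RW\|\le C(\sqrt t\,\sigma+\bar\rho^2).$$
Moreover, $\|W'\Theta W\|\le C\mu\theta_K^2$.

By (5.6), Lemma 5.1 applies to $W'(S-I)W$ with $I+\Delta=W'\tilde Q$ and $z=C(\sqrt t\,\sigma+\bar\rho^2)$. Combining it with Lemma 5.2(2),
$$L(\mathcal P_m,\widehat{\mathcal P}_m)\le C(t\varepsilon^2+\bar\rho^2+g^2t\sigma^2+g^2\bar\rho^4).$$
Since $g\sigma\le\varepsilon$ and $t\varepsilon^2\le1$, this gives (3.4). ∎

### 5.5. The corrected estimator

**Lemma 5.5.** *If $y\sim N(a,\varsigma^2I_p)$, then with probability at least $1-C/\tau$,*
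$$\big|\mathsf E(y,\varsigma)-\|a\|^2\big|\le C\tau\Big(\varsigma\|a\|+\min_{1\le k\le p}\Big\{\sum_{\nu>k}|a|_{(\nu)}^2+\varsigma^2\psi(k)\Big\}\Big).$$

*Proof.* Scale so that $\varsigma=1$, and write $y=a+z$. Let $w_u$ be the sum over $\nu$ in the definition of $\mathsf E$, minus $\|a\|^2+2a'z$. Put
$$B_u=\sum_\nu(a_\nu^2\wedge u),\qquad \pi_u=\sqrt p\,e^{-u/64}.$$

*Mean.* We have $\mathbb Ew_u=-\sum_\nu\beta_u(a_\nu)$, where
$$\beta_u(x)=\mathbb E[(x+z_1)^2\wedge u]-\mathbb E[z_1^2\wedge u].$$
The variable $(x+z_1)^2$ is stochastically increasing in $|x|$. Hence $0\le\beta_u(x)\le x^2\wedge u$, and $\beta_u(x)$ increases with $u$.

We claim that $\beta_u(x)\ge c(x^2\wedge u)$ for integers $u\ge0$. If $x^2\wedge u>4$, this follows from $\beta_u(x)\ge(x^2\wedge u)/2-1$. Otherwise, for $u\ge1$, use $\beta_1(x)\ge c(x^2\wedge1)$. This last bound holds because $\beta_1$ is smooth, even and increasing in $|x|$, with $\beta_1''(0)=\operatorname{Cov}(z_1^2,z_1^2\wedge1)>0$. Thus $-B_u\le\mathbb Ew_u\le-cB_u$.

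*Variance.* Considering separately whether $|z_\nu|\le\sqrt u/2$, we find
$$(y_\nu1_{\{y_\nu^2>u\}}-a_\nu)^2\le3(a_\nu^2\wedge u)+9z_\nu^21_{\{z_\nu^2>u/4\}}.$$
The left side is the square of $\frac12\partial w_u/\partial z_\nu$. The Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ therefore gives
$$\operatorname{Var}w_u\le C(B_u+\pi_u^2e^{-u/32}).$$

*Deviations.* Chebyshev's inequality and the negative mean give
$$\mathbb P\{w_u>\tau\pi_u+\tau\log(ep)\}\le\frac{C}{\tau\log(ep)}+\frac{Ce^{-u/32}}{\tau^2}.$$
The sum over the allowed $u$ is at most $C/\tau$. Since $\log(ep)\le C\psi(1)$, this controls the upper deviation.

For the lower deviation, take the minimizing $k$ and $u=\lfloor64\log(1+\sqrt p/k)\rfloor$. Then
$$B_u\le\sum_{\nu>k}|a|_{(\nu)}^2+64\psi(k),\qquad \pi_u\le2\psi(k).$$
Since $\mathbb E|w_u|\le C(1+B_u+\pi_u)$, Markov's inequality for $|w_u|$ and $|a'z|$ completes the proof. ∎

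**Proof of Theorem 3.3.** We may assume that $\mathcal R$ is small. Halving the sample changes (3.1) and (3.2) only by constant factors. We use finitely many events, with constants chosen so that their total failure probability is at most $\delta$. The assertions about S$(\bar m)$ follow from Lemma 5.3, applied with targets $\bar m$ and $m$.

*Step 1: the first half.* Apply Proposition 5.1 and Lemma 5.2 with a large constant $t$, once for each target. The singular values of $W'Q$ and $W'W_K$ then lie in $[0.9,1]$, and

$$\|(I-W_KW_K')q\|\le C(\rho+\varepsilon)\quad\text{for all unit }q\in\mathcal P_m.\tag{5.10}$$

*Step 2: estimating the Gram matrix.* Condition on the first half and on the factors of the second half, to which we apply Lemma 5.2. Now put $D=\bar\Lambda/2$. Then $X^\pm=\sqrt n\,UD^{1/2}\bar Q'+Z^\pm$, with independent standard Gaussian $Z^\pm$. Define
$$\Omega=W'\bar Q,\qquad M=\Omega D\Omega',\qquad A=\bar Q\Omega^{-1},\qquad \Gamma=A'A=(\Omega\Omega')^{-1}.$$
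We have $I\preceq\Gamma\preceq2I$.

The matrices $E_1=W'(Z^+)'U/\sqrt n$ and $E_2=W'(Z^+)'Z^+W/n-I$ have norms at most $C/\sqrt n$, and

$$\hat M=M+\Omega D^{1/2}E_1'+E_1D^{1/2}\Omega'+E_2.\tag{5.11}$$

Multiplying $\hat M-M$ on the left by $D^{-1/2}\Omega^{-1}$, and on the right by the transpose of this matrix, gives a matrix of norm at most $C\sigma_{\bar m}\le C\rho_{\bar m}$. Thus $M/2\preceq\hat M\preceq2M$ and $\ell_m(\hat M)\asymp\mu$. In particular, $\|P\|+\|PMP\|\le C/\mu$.

Given $X^+$, the mean of $Y$ is
$$A(M+\Omega D^{1/2}E_1')P=A\big[\omega-(E_1D^{1/2}\Omega'+E_2)P\big],$$
which is within $C\sigma$ of $A\omega$. For each $v=e_i\pm e_j$, the noise in $Yv$ is white, with variance $\|FPv\|^2/n\le C\sigma^2$. Its mean is a bounded linear combination of the $q_l$, so it has energy at most $Cb(k)$ outside a set of at most $\bar mk$ coordinates.

Lemma 5.5 and polarization give $\|\tilde\Gamma-\omega\Gamma\omega\|\le C(\sigma+\xi)$. Since $\Gamma$ is feasible in the minimization, $\Delta=\hat\Gamma-\Gamma$ satisfies

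$$\|\omega\Delta\omega\|\le z:=C(\sigma+\xi).\tag{5.12}$$

Note that $gz\le C\sqrt{\mathcal R}$ is small.

*Step 3: the effect of $\hat M$.* We have $\hat M\Gamma=\Omega\tilde D\Omega^{-1}$, where $\tilde D=\Omega^{-1}\hat M(\Omega')^{-1}$. Let $\Pi$ project on the first $m$ coordinates, and put $\Delta_1=\Omega^{-1}E_1D^{-1/2}\Pi$. By (5.11),
$$\tilde D=(I+\Delta_1)D(I+\Delta_1)'+\Xi,\qquad \|\Delta_1\|\le C\sigma,\qquad \|\Xi\|\le C\mu\sigma.$$

Let $(\lambda_j,v_j)$ be the eigenpairs of $\hat M\Gamma$, in decreasing order and $\Gamma$-orthonormal. Lemma 5.1 gives $\lambda_m\asymp\mu$ and $\lambda_{m+1}\le(1-1/(3g))\lambda_m$. With Lemma 5.2(2), it also shows that $\operatorname{span}\{v_1,\dots,v_m\}$ is within $C\varepsilon$ of $W'\mathcal P_m$.

*Step 4: the effect of $\hat\Gamma$.* There is nothing to prove in this step if $m=\bar m$. Otherwise, let $(\hat\lambda_l,\hat v_l)$ be the corresponding $\hat\Gamma$-orthonormal eigenpairs of $\hat M\hat\Gamma$. Since $\omega^{-1}=I+\ell_m(\hat M)\hat M^{-1}$, the eigenvector equations give

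$$\|\omega^{-1}v_j\|\le C(1+\mu/\lambda_j),\qquad \|\omega^{-1}\hat v_l\|\le C(1+\mu/\hat\lambda_l).\tag{5.13}$$

Suppose that $\hat\lambda_{m+1}\ge\lambda_m/2$. For $v\in\operatorname{span}\{\hat v_1,\dots,\hat v_{m+1}\}$, (5.12) and (5.13) give
$$v'\Gamma v\ge(1-Cz)v'\hat\Gamma v\ge(1-Cz)\hat\lambda_{m+1}v'\hat M^{-1}v.$$
The Courant–Fischer theorem yields $\lambda_{m+1}\ge(1-Cz)\hat\lambda_{m+1}$. So, whether or not $\hat\lambda_{m+1}\ge\lambda_m/2$, we have $\hat\lambda_{m+1}\le(1-1/(4g))\lambda_m$.

For $j\le m<l$, the eigenvector equations give $\hat v_l'\Delta v_j=(\hat\lambda_l-\lambda_j)\hat v_l'\hat M^{-1}v_j$. Hence
$$|\hat v_l'\hat\Gamma v_j|=\frac{\hat\lambda_l|\hat v_l'\Delta v_j|}{\lambda_j-\hat\lambda_l}\le\frac{Cz(\hat\lambda_l+\mu)}{\lambda_j-\hat\lambda_l}\le Cgz.$$
Thus $\hat{\mathcal C}$ is within $C(\varepsilon+gz)$ of $W'\mathcal P_m$.

*Step 5: conclusion.* The map $\mathcal T=W_K(W'W_K)^\dagger$ has norm at most $2$, and $\mathcal TW'$ is the identity on $\operatorname{ran}(W_K)$. By (5.10), every unit $q\in\mathcal P_m$ is within $C(\rho+\varepsilon+gz)$ of $\mathcal T\hat{\mathcal C}$. This space has dimension at most $m$, and the theorem follows. ∎

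### 5.6. Proof of the lower bound

It suffices to treat the three terms of $\mathcal R$ separately. Put $p'=p-\bar m$, so that $p'\asymp p$. We start with two observations.

First, suppose that apart from one coordinate, a unit vector has one entry of magnitude at most $3^{-1/r}$, $k$ entries of magnitude at most $s(3k)^{-1/r}$, and zeros elsewhere. Then it lies in $w\ell_r(s)$. This verifies membership in $\mathcal F$ in all constructions below.

Second, for each $f\in\{\phi,\psi\}$ there is a $k\le p'$ such that $v=1\wedge\sigma^2f(k)$ satisfies

$$c\big(1\wedge\min_l\{b(l)+\sigma^2f(l)\}\big)\le v\le s^2k^{1-2/r}.\tag{5.14}$$

Take the largest $k\le p'$ with $\sigma^2f(k)\le s^2k^{1-2/r}$. If none exists, $k=1$ works, with $v=1$. If $k=p'$, use $l=p$. Otherwise use $l=k+1$ and $b(l)\le Cs^2l^{1-2/r}\le C\sigma^2f(l)$.

**The term $\rho^2$.** This part is standard; compare [3, 17]. Take $f=\phi$. The Varshamov–Gilbert bounds [16, Lemmas 4.7 and 4.10] give at least $2\vee e^{c\phi(k)}$ vectors $u\in\{0,\pm1\}^{p'}$, each with $k$ nonzero entries, at pairwise squared distances at least $ck$. Place them in the last $p'$ coordinates, and set
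$$q_m=\sqrt{1-c_2v}\,e_m+\sqrt{c_2v/k}\,u,\qquad q_j=e_j\quad(j\ne m).$$
Pairwise losses are at least $cc_2v$. The Kullback–Leibler divergences equal $[1-(q_m'\tilde q_m)^2]/(2\sigma^2)$, which is at most $2c_2\phi(k)$. For small $c_2$, Fano's lemma gives the claim. If there are at most three vectors, use the two-point bound instead.

**The term $\varepsilon^2$.** Start from $q_j=e_j$, and rotate the plane of $e_m,e_{m+1}$ through an angle $\vartheta$. The loss is $\sin^2\vartheta$ and the divergence is $\sin^2\vartheta/(2\varepsilon^2)$. Take $\sin^2\vartheta=c(1\wedge\varepsilon^2)$ and apply the two-point bound.

**The term $g^2\xi^2$.** By the first part, we may assume $g>2$ and $\rho\le1$. Then $m<\bar m$, $\mu_{m+1}>\mu/2$ and $\sigma\le1$. Take $f=\psi$ in (5.14), and put $v_0=c_3(v\wedge g^{-1})$ with $c_3$ small.

Let $w$ be uniform among the vectors with $k$ nonzero entries $\pm\sqrt{v_0/k}$ in the last $p'$ coordinates. With $f_1=e_m+w$ and $f_2=e_{m+1}\pm w$, define
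$$\Sigma_w^\pm=I+\sum_{j\ne m,m+1}\mu_je_je_j'+\beta_1f_1f_1'+\beta_2f_2f_2'.$$

We choose $\beta_1,\beta_2$ to give exactly the prescribed spikes. Let $\chi=v_0/(1+v_0)$. Choose $a_1\ge a_2$ with
$$a_1+a_2=\mu_m+\mu_{m+1},\qquad a_1a_2=\mu_m\mu_{m+1}/(1-\chi^2).$$
This is possible because $g\chi\le c_3$, and both numbers lie in $[\mu_{m+1},\mu_m]$. Set $\beta_i=a_i/(1+v_0)$. The Gram matrix of $\sqrt{\beta_1}f_1$ and $\sqrt{\beta_2}f_2$ is
$$\begin{pmatrix}a_1&\pm\chi\sqrt{a_1a_2}\\ \pm\chi\sqrt{a_1a_2}&a_2\end{pmatrix}.$$
Its eigenvalues are $\mu_m$ and $\mu_{m+1}$. Its leading eigenvector is $(\cos\vartheta,\pm\sin\vartheta)$, where $0\le\vartheta\le\pi/4$ and
$$\sin2\vartheta=2g\chi\sqrt{a_1a_2}/\mu\asymp gv_0.$$
Consequently
$$q_m=\frac{\sqrt{\beta_1}\cos\vartheta\,f_1\pm\sqrt{\beta_2}\sin\vartheta\,f_2}{\sqrt{\mu_m}},\qquad q_{m+1}=\frac{\mp\sqrt{\beta_1}\sin\vartheta\,f_1+\sqrt{\beta_2}\cos\vartheta\,f_2}{\sqrt{\mu_{m+1}}}.$$
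Both vectors lie in $w\ell_r(s)$ for small $c_3$.

The $(m,m+1)$ entry of the projection onto $\mathcal P_m$ is $\pm\sqrt{\beta_1\beta_2}\sin(2\vartheta)/(2\mu)$. Its magnitude is at least $c(1\wedge g\xi)$. It remains to show that its sign cannot be tested.

Let $\Sigma_0$ be obtained by setting $w=0$ while keeping $\beta_1,\beta_2$. It is the same for both signs. We compare each mixture with its law $\mathbb P_0$ by the second moment method, as in [1, 6, 7]. Let $\tilde w$ be an independent copy of $w$, and put
$$x=w'\tilde w,\qquad \mathcal J=\int\frac{d\mathbb P_w\,d\mathbb P_{\tilde w}}{d\mathbb P_0}.$$
The chi-square divergence of the mixture from $\mathbb P_0$ is $\mathbb E\mathcal J-1$. We show that

$$\mathbb E\mathcal J\le\mathbb E\cosh(Cx/\sigma^2).\tag{5.15}$$

*Case $\mu\le1$.* Put $\beta=\beta_1+\beta_2\le2\mu$. We have
$$\Delta_w:=\Sigma_0^{-1/2}\Sigma_w^\pm\Sigma_0^{-1/2}-I=aw'+wa'+\beta ww',$$
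where $a\in\operatorname{span}\{e_m,e_{m+1}\}$ and $\|a\|^2\le2\mu^2$. Since $\|\Delta_w\|<1$, Gaussian integration gives
$$\mathcal J=\det(I-\Delta_w\Delta_{\tilde w})^{-n/2}=\big[(1-\|a\|^2x)^2-\beta^2x^2\big]^{-n/2}\le e^{n\|a\|^2x+Cx^2/\sigma^2}.$$
Because $|x|\le1$, $\sigma\le1$ and $\log\cosh y\ge(|y|\wedge y^2)/3$, we have $e^{Cx^2/\sigma^2}\le\cosh(C'x/\sigma^2)$. Symmetry of $x$ and the bound $n\|a\|^2\le4/\sigma^2$ now give (5.15).

*Case $\mu>1$.* Reveal the latent factors, which can only increase total variation. Given them, $\mathbb P_w$ is a shift of $\mathbb P_0$ by $uw'$, where $u\in\mathbb R^n$ has independent $N(0,\beta_1+\beta_2)$ entries. Thus $\mathcal J=e^{\|u\|^2x}$. By Markov's inequality, $\|u\|^2\le80/\sigma^2$ with probability at least $0.95$. On this event, (5.15) holds conditionally.

Finally, let $\mathcal O$ be the size of the overlap of the two supports, and put
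$$y=Cv_0/(k\sigma^2)\le Cc_3\log(1+\sqrt p/k).$$
The hypergeometric variable $\mathcal O$ is dominated in convex order by a $\operatorname{Bin}(k,k/p')$ variable [10, Theorem 4]. Therefore
$$\mathbb E\cosh(Cx/\sigma^2)=\mathbb E(\cosh y)^{\mathcal O}\le\exp\{k^2(\cosh y-1)/p'\}\le e^{Cc_3}\le1.01.$$
Here we used convexity of $\cosh$ and the inequality $\cosh\log(1+z)-1\le z^2/2$ for $z\ge0$.

Each mixture is thus within total variation $0.1$ of $\mathbb P_0$. Any test of the sign errs with probability at least $0.4$ under one of the two mixtures. Applying this to the sign of the $(m,m+1)$ entry of the estimated projection proves Theorem 3.4. ∎
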